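# SEPARATING DIMENSION FROM ACCURACY IN THE SMOOTHED COMPLEXITY OF MONOTONE LIPSCHITZ EQUATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the equation $F(x)=b$, where $F:\mathbb R^n\to\mathbb R^n$ is monotone and $L$-Lipschitz and $b$ is uniformly distributed on a cube of half-width $\sigma$. We assume that every right-hand side in a three times larger cube has solutions, all within distance $D$ of the starting point. No semismoothness, nonsingularity or strong monotonicity is required. We give a randomised derivative-free method that attains the residual $2^{-\ell}\sigma$ with an expected number of evaluations at most $\mathrm{poly}(n,\log(LD/\sigma))+O(\ell/\log\ell)$, where the constant in the second term is absolute. Dimension and accuracy thus contribute additively. When $\ell$ is superpolynomial in $n\log(LD/\sigma)$, the bound is $(2+o(1))\ell/\log_2\ell$, and the constant $2$ cannot be improved.

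## 1. Introduction

Our subject is the system of equations

$$F(x)=b, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz with constant $L$, but need not be differentiable. Such maps include Lipschitz gradients of convex functions, the corresponding operators of convex-concave saddle point problems, and $I-P$ for any nonexpansive map $P$.

Fast convergence for nonsmooth equations is usually derived from semismoothness [4, 5, 14], and for general Lipschitz maps Newton's method can fail [9]. Yang [19] combined smoothing with a trust region strategy. The resulting method converges globally if a level set is bounded and the smoothed Jacobians are nonsingular on it. It converges superlinearly if, in addition, $F$ is semismooth and its generalised Jacobians are nonsingular at the accumulation points. Yang noted that the smoothing parameter may be hard to choose for general systems, and asked how to dispense with the nonsingularity of the smoothed Jacobians. The analysis does not say when the fast phase begins. The same is true of the superlinear convergence theory for nonexpansive maps in [18].

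Explicit bounds are known in two settings. For general monotone maps, cutting plane methods gain $\ell$ binary digits at a cost of $\ell$ times a polynomial in $n$ [10, 13]. In the worst case such a product is unavoidable: deterministic methods need order $n\ell/\log n$ evaluations even for gradients of strongly convex functions with condition number $n^2$ [13, Chapter 7]. For smoother problems, quasi-Newton methods have explicit superlinear rates. Rodomanov and Nesterov [15] proved local rates for strongly convex minimisation under a smoothness condition on the Hessian. Jiang and Mokhtari [8] proved a global rate for strongly monotone equations whose Jacobian is Lipschitz at the solution. Their bound becomes superlinear after a number of steps polynomial in the dimension and the condition number.

We show that, for monotone maps, a small random perturbation of $b$ can replace all these regularity hypotheses. This is a smoothed analysis in the sense of Spielman and Teng [17]. Let $b$ be uniform on a cube of half-width $\sigma$. Suppose that all right-hand sides in the concentric cube of half-width $3\sigma$ have solutions, all within distance $D$ of the starting point. A bounded level set condition suffices for this. Put

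$$\nu=n\log(LD/\sigma).$$

Theorem 4.1 states that the residual $2^{-\ell}\sigma$ can be reached with an expected number of evaluations of $F$ at most

$$C\left(\nu^{c}+\frac{\ell}{\log\ell}\right), \tag{1.2}$$

where $C$ and $c$ are absolute constants. No condition number appears, and the size of the perturbation enters only through its logarithm. Theorem 5.1 shows that the second term is optimal. The exponent $c$ given by our proof is large, so the result is of a theoretical nature.

The main point is that the first term of (1.2) is polynomial. Monotone maps are differentiable almost everywhere [1, 11], so one expects superlinear convergence to set in eventually for almost every $b$. Differentiability does not say when, and the usual covering arguments give constants exponential in $n$. We instead average the symmetric part of the derivative of $F^{-1}$ over the dyadic cubes containing $b$. These averages form a martingale of positive definite matrices, whose expected log-determinant can fall only by a polynomial amount over all scales together. At scales where it falls little, $F^{-1}$ is nearly affine in the metric defined by the average, and Newton-like steps are accurate.

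Several ingredients have classical models. Approximate affinity at most scales goes back to Dorronsoro [6], and log-determinant potentials are standard for quasi-Newton methods [3, 15]. We control the skew part of the derivative by a finite-difference form of Korn's inequality, as in the theory of functions of bounded deformation [2]. The reuse of one matrix for many steps is due to Shamanskii [16].

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbb B(x,r)$ for a ball, and $|\cdot|$ for the Lebesgue measure of a set. We put $\operatorname{sym}A=(A+A^{\mathsf T})/2$ and use $\preceq$ for the positive semidefinite order. The symbol $\log$ means $\log_2$, and all constants in $O(\cdot)$ are absolute. Only evaluations of $F$ are counted.

Section 2 collects three lemmas. Section 3 describes the algorithm and shows that it always returns an approximate solution. Section 4 bounds its expected cost, and Section 5 gives the lower bound. Section 6 lists some open questions.

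## 2. Preliminaries

A map $F$ is *monotone* if $\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'$. Let $F$ be monotone and continuous, and let $G=F^{-1}$ be its set-valued inverse. Then $G$ is maximal monotone, its graph is closed and its values are convex. The map $(I+G)^{-1}$ is single-valued and nonexpansive on $\mathbb R^n$, and $F+\mu I$ is bijective for every $\mu>0$; see [1, 12].

The first lemma is a version of the ellipsoid method; compare [10]. Recall that half of an ellipsoid lies in an explicitly given ellipsoid whose volume is at most $e^{-1/(2n+2)}$ times that of the original [7].

**LEMMA 2.1.** *Let $F$ be monotone and $1$-Lipschitz. There is a deterministic procedure $\mathrm{SOLVE}(x,y,\delta)$ which, for $y\in F(\mathbb R^n)$ and $\delta>0$, returns $x'$ with $\|F(x')-y\|\le\delta$. It uses $O(n^2\log(2+d/\delta))$ evaluations, where $d=\operatorname{dist}(x,G(y))$ need not be known.*

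**PROOF.** Suppose first that a number $\rho\ge\max\{d,\delta\}$ is known. Put $\mu=\delta/(4\rho)$ and $\Psi(z)=F(z)-y+\mu(z-x)$, and let $z^*$ be the zero of $\Psi$. For $x^\circ\in G(y)$, monotonicity gives $\langle x-z^*,z^*-x^\circ\rangle\ge0$. Hence $\|z^*-x\|\le d$ and $\|F(z^*)-y\|\le\delta/4$.

Run the ellipsoid method from $\mathbb B(x,2\rho)$. At a centre $z$, stop if $\|F(z)-y\|\le\delta$, and otherwise keep the half on which $\langle\Psi(z),u-z\rangle\le0$. In the second case $\|z-z^*\|>3\delta/4$. Thus every $u\in\mathbb B(z^*,\mu\delta/4)$ satisfies

$$\langle\Psi(z),u-z\rangle\le-\mu\|z-z^*\|^2+2\|z-z^*\|\,\|u-z^*\|<0 .$$

This ball is never cut, so the method stops within $2n(n+1)\ln(32\rho^2/\delta^2)+1$ steps. When $d$ is unknown, try $\rho=2^{2^j}\delta$ for $j=0,1,\dots$. Abandon a trial when it exceeds this number of steps or meets a zero cut. $\square$

Let $Q_0$ be a unit cube and $Q^*$ the concentric closed cube of side $3$.

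**DEFINITION 2.1.** A point $y\in Q_0$ is *$\kappa$-calm* if $\|x'-x\|\le\kappa\|y'-y\|$ whenever $x\in G(y)$, $y'\in Q^*$ and $x'\in G(y')$.

At such a point $G$ has at most one value. The next lemma is a quantitative form of a familiar step in the proof that monotone maps are differentiable almost everywhere.

**LEMMA 2.2.** *Suppose that $\emptyset\ne G(y)\subseteq\mathbb B(0,D)$ for all $y\in Q^*$, where $D\ge3$. If $\kappa\ge4D$, then the points of $Q_0$ that are not $\kappa$-calm have measure at most $2(30D)^n/\kappa$.*

**PROOF.** Let $J=(I+G)^{-1}$ and $\mu(E)=|J^{-1}(E)|$. Then $\mu(Q^*)\le(3+2D)^n\le(3D)^n$.

Suppose that $y,x,y',x'$ violate Definition 2.1, and put $r=\|x'-x\|/\kappa$. Then $\|y'-y\|<r\le1/2$. The graph of $G$ over the segment $[y,y']$ is compact and has nonempty convex fibres, so it is connected. Hence $J^{-1}([y,y'])$ is connected. It contains $y+x$ and $y'+x'$, which by monotonicity are at least $\kappa r$ apart. It therefore contains a point at distance $2ri$ from $y+x$ for each integer $i\in[0,\kappa/2]$.

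The open balls of radius $r$ about these points are disjoint, and $J$ maps them into $\mathbb B(y,2r)\subseteq Q^*$. Thus $\mu(\mathbb B(y,2r))\ge(\kappa/2)|\mathbb B(0,r)|$. By Vitali's covering lemma, the set of such $y$ has measure at most $2\cdot10^n\mu(Q^*)/\kappa$. $\square$

The constant in Lemma 2.2 is exponential in $n$, but only its logarithm will affect the cost.

**LEMMA 2.3.** *Let $X$ be a random symmetric positive definite matrix with finitely many values and $\mathbb EX=I$. Put $\Delta=-\mathbb E\ln\det X$. Then $\Delta\ge0$ and $\mathbb E\|X-I\|\le2\sqrt\Delta+4\Delta$.*

**PROOF.** The function $\varphi(s)=s-1-\ln s$ satisfies $\varphi(s)\ge\frac14\min\{|s-1|^2,|s-1|\}$. Let $\Phi$ be the sum of $\varphi$ over the eigenvalues of $X$. Then $\|X-I\|\le2\sqrt\Phi+4\Phi$ and $\mathbb E\Phi=\Delta$. Apply Jensen's inequality. $\square$

## 3. Algorithm

We are given a starting point $\bar x$, an integer $\ell\ge2$ and positive numbers $L,D,\sigma$. We seek $x$ with $\|F(x)-b\|\le\varepsilon:=2^{-\ell}\sigma$. The vector $\bar b$ below need not be known.

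**ASSUMPTION A.** (i) $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$;

(ii) if $\|y-\bar b\|_\infty\le3\sigma$, then $\emptyset\neq F^{-1}(y)\subseteq\mathbb B(\bar x,D)$;

(iii) $b$ is uniformly distributed on $\bar b+[-\sigma,\sigma]^n$.

Given (i), condition (ii) holds if the level set

$$\{x\mid\|F(x)-\bar b\|\le\|F(\bar x)-\bar b\|+6\sigma\sqrt n\}$$

lies in $\mathbb B(\bar x,D)$. Indeed, the solution $x_\mu$ of $F(x)+\mu(x-\bar x)=y$ satisfies $\|F(x_\mu)-y\|\le\|F(\bar x)-y\|$ by monotonicity. So it stays in the level set, and its accumulation points as $\mu\downarrow0$ solve $F(x)=y$.

Conditions (i) and (ii) imply $LD/\sigma\ge3$, so $\nu\ge n$. Replacing $F$ by $x\mapsto(n/\sigma)F(\bar x+\sigma x/(nL))$ and rescaling $b$, we may assume in Sections 3 and 4 that

$$\bar x=0,\qquad L=1,\qquad\sigma=n,\qquad D\ge3n.$$

This leaves $\nu$ and $\ell$ unchanged.

If $\ell<C_0\nu^{121}$, where $C_0$ is a large absolute constant, we simply call $\mathrm{SOLVE}(0,b,\varepsilon)$. Otherwise put $w=\lceil n\log(D\ell)\rceil$. Since $\max\{n,\log\ell\}\le w\le4\nu\log\ell$, we can choose $C_0$ so that

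$$\ell\ge w^{120}\quad\text{and}\quad w\text{ exceeds any prescribed absolute constant}. \tag{3.1}$$

We use (3.1) freely to absorb constants. The parameters are

$$\kappa=2^{4w},\quad\gamma=\kappa^{-2},\quad\lambda=\kappa^{-4},\quad m=w^6,\quad t=\Big\lfloor\log\frac{\sqrt\ell}{w^{30}}\Big\rfloor,\quad\theta=2^{-t},$$

$$\Lambda=mt+48w,\qquad K=\lfloor\ell/\Lambda\rfloor+1,\qquad R_k=2^{-k\Lambda}.$$

Note that $\kappa\ge(D\ell)^{4n}$, $t\le w/2$ and $\Lambda\le w^7$.

Let $Q_k$ be the half-open cube of the grid $R_k\mathbb Z^n$ that contains $b$. The algorithm proceeds in $K$ stages. In stage $k$ it uses the radii

$$r_i=\lambda\theta^iR_k\quad(0\le i\le m),\qquad\text{so that}\qquad R_{k+1}=\lambda^2r_m .$$

A symmetric matrix $M$ is *admissible* if $\gamma I\preceq M\preceq3\kappa I$. We always write $T=M^{-1/2}$. For admissible $M$,

$$\|T\|\le\kappa,\qquad\|T^{-1}\|\le2\sqrt\kappa. \tag{3.2}$$

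In stage $k$, with current iterate $x^k$, the procedure $\mathrm{MODEL}(y,M)$ does the following. It puts $y_0=y$ and $y_j=y+r_0Te_j$, and computes $x_j=\mathrm{SOLVE}(x^k,y_j,\lambda^2R_k)$ for $0\le j\le n$. It returns $x_0$ and the matrix $A$ defined by

$$A(y_j-y_0)=x_j-x_0+\gamma(y_j-y_0),\qquad1\le j\le n.$$

Thus $A$ is a regularised secant approximation of the derivative of $F^{-1}$.

**ALGORITHM 3.1.** All random choices are uniform and use fresh randomness.

Step 0. Choose $b^0\in Q_0$. Set $x^0:=\mathrm{SOLVE}(0,b^0,1)$ and $k:=0$.

Step 1. Set $M:=\kappa I$. Repeat $12w$ times: choose $y\in Q_k$, obtain $A$ from $\mathrm{MODEL}(y,M)$, and replace $M$ by $\operatorname{sym}A+M/4$ if this matrix is admissible.

Step 2. Choose $b^{k+1}\in Q_{k+1}$. Let $c_0$ and $A$ be the output of $\mathrm{MODEL}(b^{k+1},M)$.

Step 3. For $i=0,\dots,m-1$, choose $d_i$ in the ellipsoid $\{d\mid\langle Md,d\rangle\le r_i^2\}$ and set

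$$p_i:=c_i+Ad_i,\qquad c_{i+1}:=p_i-A\big(F(p_i)-b^{k+1}\big).$$

Step 4. Let $x'$ be whichever of $c_0$ and $p_{m-1}$ makes $\|F(x')-b^{k+1}\|$ smaller. Set $x^{k+1}:=\mathrm{SOLVE}(x',b^{k+1},R_{k+1})$.

Step 5. Set $k:=k+1$. If $k=K$, return $x^K$; otherwise go to Step 1.

**REMARK 1.** (i) The ellipsoid in Step 3 acts as a trust region in the space of residuals. Its shape is learned in Step 1. Its radius follows a fixed schedule, and Step 4 repairs any failure of the model.

(ii) Everything computed up to the end of Step 1 in stage $k$ depends on $b$ only through $Q_k$. Suppose that $b$ is uniform on $Q_0$. Then, conditionally on $Q_k$ and on these computations, $b^{k+1}$ is uniform on $Q_k$.

**PROPOSITION 3.1.** *Under Assumption A (i) and (ii), Algorithm 3.1 is well defined for every $b$ whose cube $Q_0$ meets $\bar b+[-\sigma,\sigma]^n$. Its output satisfies $\|F(x^K)-b\|\le\varepsilon$.*

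**PROOF.** The matrix $M$ is always admissible. By (3.2), all right-hand sides passed to SOLVE lie in $Q^*$. They are within $n+2\le3\sigma$ of $\bar b$ in the maximum norm, so they belong to $F(\mathbb R^n)$. Finally, $K\Lambda\ge\ell+1$ gives $\|F(x^K)-b\|\le(1+\sqrt n)R_K\le n2^{-\ell}$. $\square$

## 4. Smoothed complexity

We first show that a certain measure $\eta$ of nonlinearity is small on average over the stages. We then show that small $\eta$ makes $G$ nearly affine, and that Step 3 then contracts the error by the factor $\theta$ at each evaluation.

Until the proof of Theorem 4.1, let $b$ be uniform on a fixed unit grid cube $Q_0$ that meets $\bar b+[-\sigma,\sigma]^n$. We say "calm" for "$\kappa$-calm". By Lemma 2.2,

$$|\{y\in Q_0\mid y\text{ is not calm}\}|\le\ell^{-3}. \tag{4.1}$$

Put $H=G+\gamma I$. On the interior of $Q^*$, this monotone map is bounded and single-valued almost everywhere. Let $S$ be the symmetric part of its distributional derivative. By monotonicity, $\langle Sd,d\rangle\ge\gamma\|d\|^2$ as a distribution for every vector $d$. Hence $S$ is a locally finite measure with positive semidefinite matrix values.

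For a half-open cube $Q\subseteq Q_0$, put $S_Q=S(Q)/|Q|$. Test $S$ against a nonnegative cut-off function that equals $1$ on $Q_0$, is supported inside $Q^*$, is at most $1$, and has partial derivatives bounded by $2$. This gives the second of the bounds

$$S_Q\succeq\gamma I,\qquad\operatorname{tr}S_{Q_0}\le n3^n(2D+1)\le\kappa\ell^{-3}. \tag{4.2}$$

For a grid cube $Q\subseteq Q_0$ of side $R_k$, define the following quantities.

- $\zeta(Q)$ is the average of $\|S_Q^{-1/2}S_{Q'}S_Q^{-1/2}-I\|$ over its grid subcubes $Q'$ of side $R_{k+1}$.
- $\beta(Q)$ is the proportion of points of $Q$ that are not calm.
- $\chi(Q)$ is $0$ if $S_Q\preceq\kappa I$, and $1$ otherwise.

Set $\eta(Q)=\zeta(Q)+\beta(Q)+\chi(Q)+1/\ell$.

**PROPOSITION 4.1.** *We have $\displaystyle\frac1K\sum_{k<K}\mathbb E\,\eta(Q_k)\le\frac{w^5}{\sqrt\ell}$.*

**PROOF.** The matrices $S_{Q_k}$ form a martingale. Put $\Delta_k=\ln\det S_{Q_k}-\mathbb E[\ln\det S_{Q_{k+1}}\mid Q_k]$. By Lemma 2.3, $\zeta(Q_k)\le2\sqrt{\Delta_k}+4\Delta_k$. The expectations of the $\Delta_k$ telescope, so (4.2) gives

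$$\sum_{k<K}\mathbb E\Delta_k\le n\ln(\kappa/\gamma)\le9w^2 .$$

Since $K\ge\ell/w^7$, Jensen's inequality bounds the average of $\mathbb E\zeta(Q_k)$ by $6w^{9/2}/\sqrt\ell+36w^9/\ell$. Moreover, $\mathbb E\beta(Q_k)\le\ell^{-3}$ by (4.1), and $\mathbb E\chi(Q_k)\le\operatorname{tr}S_{Q_0}/\kappa\le\ell^{-3}$. The claim follows from (3.1). $\square$

For a point $y$ and an admissible $M$, put

$$g(h)=T\big(H(y+Th)-H(y)\big).$$

We regard $g(h)$ as defined only when $y$ and $y+Th$ are calm points of $Q_0$. Let $B_r$ be the matrix with columns $g(re_j)/r$, and put $B=B_{r_0}$.

Suppose that $B$ is defined and that $A$ is returned by $\mathrm{MODEL}(y,M)$. By calmness, each computed point $x_j$ is within $\kappa\lambda^2R_k$ of $G(y_j)$. Hence

$$W:=TAT\quad\text{satisfies}\quad\|W-B\|\le2\sqrt n\,\kappa^2\lambda\le\ell^{-3}. \tag{4.3}$$

For a random scalar, vector or matrix $X$, write $[\![X]\!]=\mathbb E\min\{1,\|X\|\}$, with $\|X\|=\infty$ where $X$ is undefined. This quantity is subadditive, and $[\![aX]\!]\le a[\![X]\!]$ for $a\ge1$. Also $\mathbb P(\|X\|>a)\le[\![X]\!]/a$ for $0<a<1$.

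**PROPOSITION 4.2.** *Let $Q\subseteq Q_0$ be a grid cube of side $R_k$, and let $M$ be a fixed admissible matrix with $S_Q\preceq M$. Let $y$ be uniform on $Q$. Put $\hat S=TS_QT$ and $\eta=\eta(Q)$. Then*

(i) $[\![\,2(\operatorname{sym}B-\hat S)\,]\!]\le48n^2\eta$;

(ii) $[\![\,(g(h)-Bh)/r_i\,]\!]\le w^{11}\eta$ *for $0\le i\le m$ and every fixed $h$ with $\|h\|\le2r_i$.*

**PROOF.** Put $v(h)=g(h)-\hat Sh$ and $\omega(h,h')=\langle v(h')-v(h),h'-h\rangle$. We first prove that

$$[\![\,\omega(h,h')/r^2\,]\!]\le16\eta\qquad\text{if }r_m\le r\le r_0\text{ and }\|h\|,\|h'\|\le2r. \tag{4.4}$$

Let $u(z)=H(z)-S_Qz$ and $d=T(h'-h)$. With $z=y+Th$, we have

$$\omega(h,h')=\langle u(z+d)-u(z),d\rangle,\qquad\langle S_Qd,d\rangle\le16r^2,\qquad\|d\|\le4\kappa r.$$

Put $s=\lambda r_m=R_{k+1}/\lambda$ and $C(z)=z+[0,s)^n$, and let $\bar u(z)$ be the mean of $u$ over $C(z)$.

Discard the event that $y$ is within $3\kappa\lambda R_k$ of the boundary of $Q$. It has probability at most $6n\kappa\lambda$. Outside it, $C(z+\tau d)\subseteq Q$ for all $\tau\in[0,1]$. Discard also the event that one of $y$, $z$, $z+d$ is not calm, at a further cost of at most $3\beta(Q)$.

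Since $\|S_Q\|\le3\kappa$, calmness gives $\|\bar u-u\|\le5\kappa\sqrt n\,s$ at $z$ and at $z+d$. Replacing $u$ by $\bar u$ therefore changes $\omega$ by at most $40\kappa^2\sqrt n\,\lambda r^2$. By the definition of $S$, for almost every $y$,

$$\langle\bar u(z+d)-\bar u(z),d\rangle=\int_0^1\big\langle(S_{C(z+\tau d)}-S_Q)d,d\big\rangle\,d\tau. \tag{4.5}$$

Let $S'$ be the measure with constant density $S_{Q'}$ on each grid subcube $Q'$ of $Q$ of side $R_{k+1}$. Suppose that $S$ is replaced by $S'$ in the term $S_{C(z+\tau d)}$. By Fubini's theorem, the expected absolute value of (4.5) over the retained event is then at most $\zeta(Q)\langle S_Qd,d\rangle$.

The error in this replacement comes only from subcubes $Q'$ that meet $C(z+\tau d)$ without being contained in it. Each contributes at most $\langle S(Q')d,d\rangle/s^n$ to the integrand. For fixed $Q'$ and $\tau$, this happens with probability at most

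$$\frac{(s+R_{k+1})^n-(s-R_{k+1})^n}{|Q|}\le\frac{4n\lambda s^n}{|Q|}.$$

Summing over $Q'$, the expected error is at most $4n\lambda\langle S_Qd,d\rangle$. Altogether,

$$[\![\,\omega(h,h')/r^2\,]\!]\le6n\kappa\lambda+3\beta(Q)+40\kappa^2\sqrt n\,\lambda+16\zeta(Q)+64n\lambda\le16\eta,$$

which is (4.4).

Now put $V=B_r-\hat S$, so that $v(re_j)=rVe_j$. Expanding the inner products gives

$$r\,\big(v(h)+V^{\mathsf T}h\big)_j=\omega(0,h)+\omega(0,re_j)-\omega(h,re_j).$$

Hence $[\![(v(h)+V^{\mathsf T}h)/r]\!]\le48n\eta$ for $\|h\|\le2r$. Taking $h=re_1,\dots,re_n$ yields $[\![V+V^{\mathsf T}]\!]\le48n^2\eta$. For $r=r_0$ this is (i).

Since $g(h)-B_rh=(v(h)+V^{\mathsf T}h)-(V+V^{\mathsf T})h$, we also obtain

$$[\![\,(g(h)-B_rh)/r\,]\!]\le144n^2\eta\qquad(\|h\|\le2r). \tag{4.6}$$

Taking $h=re_j/2$ in (4.6) gives $[\![B_{r/2}-B_r]\!]\le288n^3\eta$. At most $mt\le w^7/2$ halvings lead from $r_0$ to $r_i$, so $[\![B_{r_i}-B]\!]\le144n^3w^7\eta$. Together with (4.6), this bounds the left side of (ii) by $432w^{10}\eta\le w^{11}\eta$. $\square$

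Proposition 4.2 concerns $G$ at prescribed points, whereas the algorithm evaluates $F$. The next result transfers the estimate by monotonicity, with a loss that is only polynomial in $n$.

**PROPOSITION 4.3.** *Let $M$ be admissible, let $y$ be calm, and let $x^*=G(y)$. Let $W$ be a matrix with $\frac14I\preceq\operatorname{sym}W\preceq2I$. For $r>0$, put*

$$\tau=\frac{\theta r}{68n^{3/2}},\qquad\alpha=\frac{\tau}{8\sqrt n}.$$

*Suppose that $\|h\|\le3r/2$ and that $\|g(h')-Wh'\|\le\alpha$ at the $2n$ points $h'=h\pm\tau e_j$. Then $p=x^*+T^{-1}Wh$ satisfies*

$$\|T^{-1}(F(p)-y)-h\|\le\frac{\theta r}{2n}.$$

**PROOF.** Let $\tilde y$ be the fixed point of the contraction $z\mapsto F(p+\gamma(y-z))$. Then $p+\gamma y\in H(\tilde y)$. Put $\rho=T^{-1}(\tilde y-y)$ and $q=\rho-h$. Since $T(p+\gamma y-H(y))=Wh$, the monotonicity of $H$ gives

$$\langle Wh-g(h'),\rho-h'\rangle\ge0 .$$

Using both points $h'=h\pm\tau e_j$, we get

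$$|(W^{\mathsf T}q)_j|\le\tau W_{jj}+\frac\alpha\tau(\|q\|+\tau).$$

Therefore

$$\tfrac14\|q\|\le\|W^{\mathsf T}q\|\le2\sqrt n\,\tau+\tfrac18(\|q\|+\tau),$$

so $\|q\|\le17\sqrt n\,\tau=\theta r/(4n)$. In particular $\|\rho\|\le2r$.

Since $F$ is $1$-Lipschitz, $\|F(p)-\tilde y\|\le\gamma\|\tilde y-y\|$. By (3.2),

$$\|T^{-1}(F(p)-y)-\rho\|\le2\sqrt\kappa\cdot\gamma\kappa\cdot2r=4\kappa^{-1/2}r\le\frac{\theta r}{4n}.$$

Adding the two bounds proves the claim. $\square$

Call stage $k$ *successful* if $\|F(p_{m-1})-b^{k+1}\|\le\kappa^{10}R_{k+1}$.

**PROPOSITION 4.4.** *Conditionally on $Q_k$, stage $k$ is unsuccessful with probability at most $w^{21}\eta(Q_k)/\theta$.*

**PROOF.** Condition on $Q=Q_k$ and on the earlier stages, and write $\eta=\eta(Q)$. We may assume that $\eta<1$, so that $S_Q\preceq\kappa I$.

Call an execution of MODEL *accurate* if $B$ is defined and $\|\operatorname{sym}W-\hat S\|\le1/12$. Suppose that $S_Q\preceq M$ and that $y$ is conditionally uniform on $Q$. By Proposition 4.2 (i) and (4.3), the execution is inaccurate with probability at most $384n^2\eta$. If it is accurate, then

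$$S_Q\preceq\operatorname{sym}A+M/4\preceq S_Q+M/2 .$$

Suppose that the first $j$ executions in Step 1 are accurate. By induction, each update is admissible and

$$S_Q\preceq M\preceq2S_Q+2^{-j}\kappa I .$$

For $j=12w$ we have $2^{-j}\kappa=\gamma$, so $S_Q\preceq M\preceq3S_Q$ and $\frac13I\preceq\hat S\preceq I$.

Condition on such an outcome of Step 1. By Remark 1 (ii), $y=b^{k+1}$ is uniform on $Q$. If the execution in Step 2 is accurate too, then $y$ is calm and $\frac14I\preceq\operatorname{sym}W\preceq2I$.

In that case put $x^*=G(y)$, and define $z_i$ by $T(c_i-x^*)=Wz_i$. Put $h_i=z_i+T^{-1}d_i$. The vector $T^{-1}d_i$ is uniform on $\mathbb B(0,r_i)$, and Step 3 reads

$$p_i=x^*+T^{-1}Wh_i,\qquad z_{i+1}=h_i-T^{-1}(F(p_i)-y).$$

By calmness and (3.2), $\|z_0\|\le4\kappa^2\lambda r_0\le r_0/(2n)$.

Let $\tau_i$ and $\alpha_i=\theta r_i/(544n^2)$ be the numbers of Proposition 4.3 for $r=r_i$. Let $\Omega_i$ be the ball about the origin of radius $(1+1/(2n))r_i$. Let $X_i$ be the set of $h\in\Omega_i$ for which $\|g(h')-Bh'\|>\alpha_i/2$ at one of the points $h'=h\pm\tau_ie_j$, with undefined values counted as infinite. This set depends only on $y$ and $M$. By Proposition 4.2 (ii) and Fubini's theorem,

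$$\mathbb E\,\frac{|X_i|}{|\Omega_i|}\le\frac{2176\,n^3w^{11}\eta}{\theta}.$$

Suppose that $\|z_i\|\le r_i/(2n)$. Then $h_i$ is conditionally uniform on a ball that lies in $\Omega_i$ and has at least half its volume. So $h_i\in X_i$ with conditional probability at most $2|X_i|/|\Omega_i|$. If $h_i\notin X_i$, then (4.3) shows that Proposition 4.3 applies, and $\|z_{i+1}\|\le r_{i+1}/(2n)$.

The probability that some execution of MODEL is inaccurate, or that some $h_i$ lies in $X_i$, is thus at most

$$(12w+1)\,384n^2\eta+4352\,mn^3w^{11}\eta/\theta\le w^{21}\eta/\theta .$$

Outside this event, $\|T^{-1}(F(p_{m-1})-y)\|\le2r_{m-1}$. Hence

$$\|F(p_{m-1})-y\|\le2\kappa r_m/\theta\le\kappa^2r_m=\kappa^{10}R_{k+1}. \qquad\square$$

We can now prove the main result.

**THEOREM 4.1.** *There are absolute constants $C$ and $c$ with the following property. Let Assumption A hold, let $\ell\ge2$, and put $\nu=n\log(LD/\sigma)$. The method of Section 3 always returns $x$ with $\|F(x)-b\|\le2^{-\ell}\sigma$. Its number $N$ of evaluations of $F$ satisfies*

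$$\mathbb EN\le C\left(\nu^c+\frac{\ell}{\log\ell}\right),$$

*where the expectation is over $b$ and the random choices of the method. If $\ell\ge C\nu^c$, then*

$$\mathbb EN\le\left(2+C\,\frac{\log(\nu\log\ell)}{\log\ell}\right)\frac{\ell}{\log\ell}. \tag{4.7}$$

**PROOF.** If $\ell<C_0\nu^{121}$, then Lemma 2.1 gives an $\varepsilon$-solution with $N=O(n^2(\nu+\ell))=O(\nu^{123})$. Otherwise Algorithm 3.1 is used, and it is correct by Proposition 3.1. Then $N=Km+N'$, where $N'$ counts the evaluations made by SOLVE. We first bound $\mathbb EN'$ for $b$ uniform on $Q_0$.

Each stage calls SOLVE $O(w^2)$ times. Apart from Step 0, every starting point $x$ satisfies $F(x)\in Q^*$. So all starting points and solutions lie in $\mathbb B(0,D)$. All tolerances are at least $2^{-\ell-\Lambda}$, so each call costs $O(n^2\ell)$. Since $K\le2\ell/w^6$, we always have $N'=O(\ell^2)$. Each $b^k$ is uniform on $Q_0$. By (4.1), the event that some $b^k$ is not calm has probability at most $\ell^{-2}$, and it contributes $O(1)$ to $\mathbb EN'$.

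Suppose that all the $b^k$ are calm. Step 0 costs $O(n^2w)$. In Steps 1 and 2, calmness of $b^k$ shows that $x^k$ is within $O(\kappa\sqrt nR_k)$ of the required solutions. Each call therefore costs $O(n^2w)$, and these two steps cost $O(w^5)=O(m/w)$ per stage.

In Step 4, calmness of $b^{k+1}$ bounds the distance to the solution by $\kappa$ times the residual. This step costs $O(n^2w)$ if the stage is successful, and $O(n^2\Lambda)=O(w^3m)$ in any case. By Propositions 4.1 and 4.4, the expected number of unsuccessful stages is at most

$$\frac{Kw^{26}}{\theta\sqrt\ell}\le\frac K{w^4}.$$

It follows that $\mathbb EN'=O(Km/w)$.

Now let $b$ be as in Assumption A (iii). At most $(2n+2)^n\le e(2n)^n$ unit grid cubes meet $\bar b+[-n,n]^n$. So the density of $b$ is at most $e$ times that of the uniform distribution on their union, and again $\mathbb EN'=O(Km/w)$.

Finally, $Km\le\ell/t+w^6$, so

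$$\mathbb EN\le\big(1+O(1/w)\big)\,\ell/t .$$

We have $t\ge\frac12\log\ell-30\log w-1\ge\frac14\log\ell-1$ and $\log\ell\le w\le4\nu\log\ell$. This gives (4.7), and also $\mathbb EN=O(\ell/\log\ell)$ in the present case. Both assertions hold with $c=123$. $\square$

## 5. A lower bound

The leading term of (4.7) cannot be reduced, even for well-conditioned piecewise affine gradient maps.

**THEOREM 5.1.** *Let $n\ge1$, $\bar x=\bar b=(\frac12,\dots,\frac12)$, $\sigma=\frac12$, $L=2$ and $D=\frac32\sqrt n$. Let $\ell$ exceed a suitable absolute constant. Consider any randomised algorithm that accesses $F$ by evaluations and, under Assumption A with these data, always returns $x$ with $\|F(x)-b\|\le2^{-\ell}\sigma$. Then there is an $F$ satisfying Assumption A for which*

$$\mathbb EN\ge\left(2-O\big((\log\ell)^{-1/2}\big)\right)\frac{\ell}{\log\ell}.$$

*The map $F$ can be taken to be the gradient of a piecewise quadratic, $\frac23$-strongly convex function.*

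**PROOF.** Put $h=\lceil\sqrt{\log\ell}\rceil$, $q=2^h$, $J=\lfloor\ell/h\rfloor$ and $a=\ell^{-1/2}$. Consider the half-open $q$-adic intervals $I\subseteq[0,1)$ of length $q^{-j}$, for the levels $0\le j<J$. Let the $\xi_I$ be independent and uniform on $[-1,1]$, and put $\phi_I(y)=\operatorname{dist}(y,\mathbb R\setminus I)$.

Start from the identity on $\mathbb R$ and process the levels in increasing order. Add the term $a\xi_I\phi_I$ if the slope on $I$ of the function built so far lies in $[\frac34,\frac54]$. This slope is constant on $I$, because $q$ is even. The resulting function $\psi$ has slopes in $[\frac12,\frac32]$ and is the identity outside $[0,1]$. Thus

$$F(x)=(\psi^{-1}(x_1),x_2,\dots,x_n)$$

has the stated properties.

Fix $b$ and the random choices of the algorithm. Let $I_j$ be the interval of level $j$ containing $b_1$, and let $\mathcal E$ be the event that the terms of all the $I_j$ are added. By Kolmogorov's maximal inequality, $\mathbb P(\mathcal E)\ge1-16Ja^2/3\ge1-6/h$.

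We strengthen the oracle: a query $x$ reveals $\xi_I$ for every $I$ containing $\psi^{-1}(x_1)$. These intervals are found by descending through the levels, since the coefficients of $I$ and its ancestors determine $\psi$ at the endpoints of the children of $I$. Hence the revealed coefficients determine $F(x)$, and the unrevealed ones remain independent and uniform.

Call level $j$ *regular* if $\phi_{I_j}(b_1)\ge q^{-j-1}$, and let $\Gamma$ be the number of regular levels. Treat the output as one more query. Since $2^{-\ell}\sigma<q^{-J}$, it reveals $\xi_{I_j}$ for every regular $j$.

Define the *gain* of a query as the number of regular levels $j$ for which it reveals $\xi_{I_j}$ for the first time. Let $j$ be the least regular level that is unrevealed before a query $x$. A gain greater than $u$ forces $\psi^{-1}(x_1)\in I_{j+u}$, and so $|x_1-\psi(b_1)|\le\frac32q^{-j-u}$. On $\mathcal E$,

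$$\psi(b_1)=b_1+a\sum_{i<J}\xi_{I_i}\phi_{I_i}(b_1).$$

In this sum the unrevealed variable $\xi_{I_j}$ has a coefficient of at least $aq^{-j-1}$. Given the history, the probability that $\mathcal E$ holds and the gain exceeds $u$ is therefore at most $\frac32q^{1-u}/a$. Summing over $u\ge0$, the conditional expectation of the gain times $\mathbf 1_{\mathcal E}$ is at most $\log_q(1/a)+5$.

The gains add up to $\Gamma$. Consequently

$$\Big(1-\frac6h\Big)\Gamma\le\Big(\frac{\log\ell}{2h}+5\Big)\mathbb E(N+1).$$

The mean of $\Gamma$ over $b$ is $(1-2/q)J$. Averaging over $b$ and the random choices of the algorithm gives the stated bound on average over $\psi$, and hence for some $\psi$. $\square$

## 6. Conclusion

For monotone Lipschitz equations with uniformly bounded solution sets and a random right-hand side, the cost of high accuracy does not grow with the dimension or the conditioning. These affect only an additive term polynomial in $n\log(LD/\sigma)$. The remaining cost is of order $\ell/\log\ell$, with optimal leading constant $2$ when $\ell$ is superpolynomial in $n\log(LD/\sigma)$. None of this needs semismoothness, nonsingular Jacobians or a smoothing function supplied by the user.

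We have not determined the true size of the additive term. It would be interesting to know whether it can be made nearly linear in $\nu$. The proof also relies on monotonicity throughout, and we do not know whether a similar bound holds for nonmonotone systems satisfying the hypotheses of [19].
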